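# Sharp Training Time of Deep Linear Networks with Arbitrary Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long gradient flow needs to train a deep linear network under quadratic loss from a standard Gaussian initialization. We assume no balancedness, no whitening, and no relation between depth and width. For any number of outputs, the initial plateau of the loss lasts for the reciprocal of the initial output, up to polynomial factors. With one output, the flow then converges exponentially to a global minimizer. For Xavier initialization with depth $N$ and width $n$, the training time of such a network is polynomial if and only if $n=\Omega(N/\log N)$. Below this threshold it is $\exp((1+o(1))N\lambda(n))$, where $\lambda(n)\sim 1/(2n)$ is explicit, and it is asymptotically log-normal when $n=o(N/\log^2N)$. For one-dimensional data we prove the same threshold for the iteration count of gradient descent. The main tool is a volume argument: the output is harmonic in the weights, so on the plateau the flow cannot compress the Gaussian measure.

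## 1 Introduction

Deep linear networks are the simplest models in which depth makes training non-convex, and they already show long plateaus of the loss [22]. Shamir [23] singled out their finite-time convergence from standard random initializations as an open problem. The known results fall into three groups. We write $N$ for the depth and $n$ for the hidden width.

**Local analysis of wide networks.** Du and Hu [8] proved that gradient descent from Gaussian initialization converges in polynomial time if $n\ge CN\log N$, for fixed data. Their proof keeps the weights near their initial values. They asked whether their width requirement is tight for polynomial-time training.

**Non-local analysis of balanced networks.** Arora et al. [2] proved linear convergence from nearly balanced points that already beat every rank-deficient matrix. Eftekhari [10] and Chen, Lin and Zhang [5] studied balanced networks with a one-neuron layer and whitened data. The latter work identifies the limit of every trajectory and bounds a slow first stage, in which the product has the wrong sign. Elkabetz and Cohen [11] treated gradient descent from balanced points. These analyses use a closed equation for the product of the weights [3], which independent random layers do not satisfy.

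**Lower bounds for narrow networks.** For $n=1$, Shamir [23] showed that $e^{\Omega(N)}$ iterations are necessary and $e^{\tilde O(N)}$ suffice. Hu, Xiao and Pennington [15] showed that $e^{\Omega(N^{\alpha})}$ iterations are necessary when $n=O(N^{1-\alpha})$.

To our knowledge, no high-probability upper bound on the training time from Gaussian initialization was known for $2\le n\le N$, even with one output. This paper gives **matching upper and lower bounds at all depths and widths**.

### 1.1 Our Contributions

- **Plateau length.** Let $\xi$ be the norm of the initial output at a unit input. For arbitrary hidden widths and any number of outputs, the first plateau lasts for time $1/\xi$, up to polynomial factors (Theorem 3.6). No one-neuron layer is needed.

- **Training time.** With one output, exponential convergence to a global minimizer follows the plateau (Theorem 4.1). Let $\psi$ be the digamma function and set
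$$\lambda(n)=\tfrac12\big[\log(n/2)-\psi(n/2)\big]\sim\frac1{2n}.$$
Under Xavier initialization [12], the time $T_\zeta$ to reach a fixed small accuracy $\zeta$ behaves as follows (Corollary 4.2).

| Regime | Training time |
|---|---|
| $N/n=O(\log N)$ | polynomial in $N$ and $n$ |
| $N/n\gg\log N$ | $\log T_\zeta=(1+o(1))N\lambda(n)$ |
| $N/n\gg\log^2N$ | $\log T_\zeta$ is asymptotically $\mathcal N\big(N\lambda(n),\,N\psi'(n/2)/4\big)$ |

- **Gradient descent.** For one-dimensional data, $N^{O(1)}e^{O(N/n)}\log(1/\zeta)$ iterations suffice (Theorem 4.3). The threshold $N/\log N$ therefore also holds in discrete time, and polynomial-time training is possible at sublinear width.

We do not bound the later plateaus of networks with several inputs and several outputs.

### 1.2 Additional Related Work

**Landscape and asymptotic convergence.** Deep linear networks have no poor local minima but have non-strict saddles [17, 1]. Bah et al. [4] and Chitour, Liao and Couillet [6] studied limits of the flow from almost every starting point, without time bounds in terms of the architecture. Chizat et al. [7] analyzed the infinite-width limit at fixed depth.

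**Random matrix products.** The number $-\lambda(n)$ is the top Lyapunov exponent of normalized Gaussian matrices [20]. The role of the sum of reciprocal widths and the log-normal law of the initial output are also known [14, 13, 18]. Those results concern initialization, whereas ours concern the trajectory.

**Techniques.** Proving almost global convergence by a divergence computation goes back to Rantzer [21]. Lemma 3.1 refines the perturbation argument of [23, 15]. Lemma 3.2 uses homogeneity as in [19, 16], and the last stage of Theorem 4.1 adapts the deficiency margin of [2].

### 1.3 Organization

Section 2 fixes the setting. Section 3 computes the plateau length. Section 4 gives convergence rates for gradient flow and gradient descent, and Section 5 concludes. Estimates under the initial distribution are proved in the appendices.

## 2 Preliminaries

Let $\theta=(W_1,\dots,W_N)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $d_0=d_x$ and $d_N=d_y$. We study the gradient flow $\dot\theta=-\nabla L(\theta)$ of
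$$L(\theta)=\tfrac12\|WX-Y\|_F^2,\qquad W=W_N\cdots W_1 .$$

**Notation.** The symbol $\|\cdot\|$ denotes the spectral norm of a matrix and the Euclidean norm of a vector or of $\theta$. We write $W_{j:i}=W_j\cdots W_i$, $A_j=W_{j-1:1}$ and $B_j=W_{N:j+1}$, with empty products equal to the identity. The variable $\chi_n$ is the norm of a standard Gaussian vector in $\mathbb R^n$. Constants $c,C>0$ depend only on $(X,Y)$ and may change from line to line.

**Assumption 2.1.**

- Data: $\Sigma=XX^\top$ is invertible.
- Target: $Z=YX^\top$ has rank $\min\{d_x,d_y\}$. Its smallest nonzero singular value is $s_0$.
- Network: $N\ge3$, and the hidden widths are arbitrary positive integers.
- Initialization: all entries are independent, those of $W_j(0)$ are $\mathcal N(0,\sigma_j^2)$, and $\gamma^2:=\prod_{j=1}^Nd_j\sigma_j^2\le d_y$.

The first condition can be arranged by restricting $W_1$ to the span of the inputs. For one output, the second only says $Z\neq0$. The last holds for the LeCun variances $1/d_{j-1}$, and for the Xavier variances $2/(d_{j-1}+d_j)\le(d_{j-1}d_j)^{-1/2}$.

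We measure the architecture by
$$S=d_0+\sum_{j=1}^N(d_j+\sigma_j^2+\sigma_j^{-2}),\qquad \beta=\sum_{j=1}^N\frac1{d_j},\qquad J=\sum_{j=1}^N\sigma_j^{-2}.$$
The initial output $\xi=\|W(0)e_1\|$ is a product of independent variables $\sigma_j\chi_{d_j}$. Hence
$$\mu:=-\mathbb E\log\xi=\log\frac1\gamma+\sum_{j=1}^N\lambda(d_j),\qquad \operatorname{Var}\log\xi=\frac14\sum_{j=1}^N\psi'(d_j/2).$$
The inequalities in Appendix A give
$$\beta\le2\mu+C,\qquad \mu\le CN\log S,\qquad \operatorname{Var}\log\xi\le\tfrac32\beta. \tag{1}$$

Our error probabilities are expressed through
$$\delta=\max\{S^{-1},e^{-c_0\mu}\},\qquad c_0=10^{-6}.$$
By (1), $\delta\to0$ whenever $\mu\to\infty$. A bound with error probability $C\delta$ is trivial for bounded $\mu$, so in its proof we assume that $\mu$ is large.

Define the gain, the residual and their associated quantities by
$$\Gamma=L(0)-L(\theta)=\langle Z,W\rangle-\tfrac12\|WX\|_F^2,\qquad E=Z-W\Sigma,$$
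$$m=\langle E,W\rangle=\Gamma-\tfrac12\|WX\|_F^2,\qquad R=\max_j\|W_j\|_F .$$
Here $L(0)=\frac12\|Y\|_F^2$ is the loss of the zero network. The **plateau length** is
$$T=\inf\{t\ge0:\Gamma(t)\ge\Gamma_*\},\qquad \Gamma_*=\tfrac14\lambda_{\min}(\Sigma)\rho^2,\quad \rho=\frac{s_0}{2\|\Sigma\|}.$$

**Proposition 2.2.** The flow $\Phi_t$ exists for all $t\ge0$ and has the following properties.

1. $\dot\Gamma=\|\nabla L\|^2$, and $\frac d{dt}\|W_j\|_F^2=\frac d{dt}R^2=2m\le2\Gamma$ for every $j$.
2. $R\|\nabla L\|\ge\max\{\sqrt N|m|,\ \|W^\top E\|_F,\ \|EW^\top\|_F\}$.
3. The Laplacian of the loss is $\Delta L=\sum_j\|B_j\|_F^2\|A_jX\|_F^2$.
4. If $\phi$ is the density of $\theta(0)$, then
$$\phi(\Phi_t\theta)\det D\Phi_t(\theta)=\phi(\theta)\exp\Big(-\int_0^t(\Delta L+Jm)(\Phi_s\theta)\,ds\Big).$$

The target does not appear in property 3, because $W$ is harmonic in $\theta$. On the plateau the velocity is of order $\xi$, while volume contracts only at a rate of order $\xi^2$.

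**Lemma 2.3.** We have $\mathbb P(|\log\xi+\mu|\ge\mu/200)\le C\delta$ and $\mathbb E\,\xi^{1.02}\le Ce^{-\mu/13}$.

Every column of $W(0)$ has a norm distributed as $\xi$. Thus, with probability at least $1-C\delta$,
$$\|W(0)\|_F\le Ce^{-0.995\mu}\quad\text{and}\quad|\Gamma(0)|\le e^{-0.99\mu}. \tag{2}$$

## 3 Behavior of Trajectories on the Plateau

### 3.1 Slow Set

We first find a neighborhood of the initial point in which the gradient is of order $\xi$.

**Lemma 3.1.** With probability at least $1-1/S$, we have $1+T\ge S^{-C}/\xi$. On the same event the bound holds for gradient descent with arbitrary positive step sizes, with $T$ replaced by the sum of the steps taken until $\Gamma\ge\Gamma_*$.

*Proof.* Put $\pi_j=\|W_{j:1}(0)e_1\|$ and $Q=S^4$. For $i<j$, the top right singular vector of $W_{j:i+1}(0)$ is uniform on the sphere and independent of $W_{i:1}(0)e_1$. Also $\mathbb P(\chi_d\le x)\le x$. By (A.1) and a union bound, with probability at least $1-1/S$,
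$$\|W_{j:i+1}(0)\|\le Q\frac{\pi_j}{\pi_i}\quad(0\le i\le j\le N),\qquad \frac{\pi_k}{\pi_{k-1}}\ge\frac1Q\quad(1\le k\le N).$$

Perturb each layer by at most $1/(NQ^2)$ in norm, and expand $W_{j:i+1}$. A term with $l$ perturbations contains $l+1$ unperturbed products, so its norm is at most $QN^{-l}\pi_j/\pi_i$. Summing gives $\|W_{j:i+1}\|\le eQ\pi_j/\pi_i$. In this neighborhood, therefore,
$$\|W\|\le eQ\xi,\qquad \|\nabla_{W_k}L\|_F\le e^2Q^3\xi\|E\|_F .$$

If $\xi\le c/Q$, then $\Gamma<\Gamma_*$ and $\|E\|_F\le C$ throughout the neighborhood. Leaving it takes time, or total step size, at least $c/(NQ^5\xi)$. If $\xi>c/Q$, the claim is trivial. $\square$

### 3.2 Escaping Set

A trajectory with gain $g>0$ leaves the plateau in time of order $1/g$.

**Lemma 3.2.** Let $0<g\le\Gamma_*$, and suppose $t_1=\inf\{t:\Gamma(t)\ge g\}$ is finite. Then
$$T\le t_1+CR(t_1)^2/g,\qquad R(T)^2\le CR(t_1)^2g^{-8/(3N)} .$$

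*Proof.* Suppose $0<\Gamma\le\Gamma_*$. We apply property 2 of Proposition 2.2 in three cases.

- If $m\ge\frac34\Gamma$, then $\dot\Gamma\ge Nm^2/R^2$.
- If $m<\frac34\Gamma$ and $\|W\|_F\le\rho$, then $\|WX\|_F^2>\Gamma/2$, and all $\min\{d_x,d_y\}$ singular values of $E$ are at least $s_0/2$. So one of $\|W^\top E\|_F$ and $\|EW^\top\|_F$ is at least $s_0\|W\|_F/2$. This gives $\dot\Gamma\ge c\Gamma/R^2$.
- If $\|W\|_F>\rho$, then $m\le\Gamma-2\Gamma_*\le-\Gamma_*$. Again $\dot\Gamma\ge c\Gamma/R^2$.

We may thus use $\Gamma$ as the time variable on $[t_1,T]$. In all three cases
$$\frac{d\log R^2}{d\Gamma}=\frac{2m}{R^2\dot\Gamma}\le\frac8{3N\Gamma}+C,\qquad \frac{dt}{d\Gamma}\le\frac{CR^2}{\Gamma^2}.$$
The first inequality gives $R^2\le CR(t_1)^2(\Gamma/g)^{8/(3N)}$. Since $N\ge3$, the second gives
$$T-t_1\le CR(t_1)^2\int_g^\infty(\Gamma/g)^{8/9}\,\Gamma^{-2}\,d\Gamma\le CR(t_1)^2/g.\qquad\square$$

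### 3.3 Entering the Escaping Set

The difficult trajectories start with $\Gamma<0$. All their layers shrink, and they may approach saddles where the gradient is far smaller than at initialization. We show that few of them can do so. The next two lemmas concern only the initial distribution and are proved in Appendix B.

**Lemma 3.3.** The set
$$\mathcal G=\{\theta:\ \|W\|_F\le1,\ \ \|\nabla L\|^2\ge\delta^3J\|W\|_F^2/8\}$$
has probability at least $1-C\delta$.

**Lemma 3.4.** For every $h>0$, we have $\mathbb E[\Delta L;\,|\Gamma|\le h]\le CJh^{0.98}e^{-\mu/13}$.

**Theorem 3.5.** Let $e^{-1.01\mu}\le a\le e^{-0.99\mu}$. Put $t_*=1/(\delta^4Ja)$ and $g=\delta^5a$. Then
$$\mathbb P\big(\Gamma(t_*)<g\big)\le\mathbb P(\xi\le a)+C\delta .$$

*Proof.* Set $h=e^{-0.99\mu}$ and
$$\tau=\inf\Big\{t:\ \Gamma(t)\ge g\ \text{ or }\int_0^t\Delta L\,ds\ge\delta\Big\},\qquad \Omega_t=\{\Gamma(0)\ge-h,\ \tau>t\}.$$

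**Step 1: the flow does not compress the measure.** Let $t\le t_*$. On $\Omega_t$,
$$\int_0^t(\Delta L+Jm)\,ds\le\delta+Jgt_*=2\delta,$$
and $|\Gamma(t)|\le h$ because $\Gamma$ is non-decreasing. The map $\Phi_t$ is injective. By property 4 of Proposition 2.2 and a change of variables, every measurable $F\ge0$ satisfies
$$\mathbb E[F(\theta(t));\,\Omega_t]\le e^{2\delta}\,\mathbb E[F(\theta(0));\,|\Gamma(0)|\le h]. \tag{3}$$

**Step 2: the Laplacian rarely triggers $\tau$.** Apply (3) to $F=\Delta L$ and use Lemma 3.4:
$$\mathbb E\Big[\int_0^{\tau\wedge t_*}\Delta L\,dt;\ \Gamma(0)\ge-h\Big]\le C\delta^{-4}a^{-1}h^{0.98}e^{-\mu/13}\le C\delta^{-4}e^{-\mu/30}\le C\delta^2 .$$
Here we used $1.01-0.99\cdot0.98-1/13<-1/30$. By Markov's inequality, the event
$$\Big\{\Gamma(0)\ge-h,\ \ \tau\le t_*,\ \int_0^\tau\Delta L\,dt=\delta\Big\}$$
has probability at most $C\delta$.

**Step 3: every trajectory spends little time at typical points.** Let $\mathcal H=\mathcal G\cap\{\|W\|_F>a\}$. On $\mathcal H$ we have $|\Gamma|\le C\|W\|_F$, so $\dot\Gamma\ge c\delta^3J(a^2+\Gamma^2)$. Since $\Gamma$ is monotone, the total time spent in $\mathcal H$ is at most
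$$\int_{\mathbb R}\frac{d\Gamma}{c\delta^3J(a^2+\Gamma^2)}\le C\delta t_* .$$

**Step 4: few trajectories can remain at atypical points.** By Step 3, Fubini's theorem and (3),
$$(1-C\delta)\,t_*\,\mathbb P(\Omega_{t_*})\le\int_0^{t_*}\mathbb P(\Omega_t,\ \theta(t)\notin\mathcal H)\,dt\le e^{2\delta}t_*\,\mathbb P(\theta(0)\notin\mathcal H).$$
As $\|W(0)\|_F\ge\xi$, Lemma 3.3 yields $\mathbb P(\Omega_{t_*})\le\mathbb P(\xi\le a)+C\delta$.

Finally, if $\Gamma(t_*)<g$, then $\Gamma(0)<-h$, or the event in Step 2 occurs, or $\Omega_{t_*}$ occurs. The first event has probability at most $C\delta$ by (2). $\square$

### 3.4 Plateau Length for All Architectures

**Theorem 3.6.** Under Assumption 2.1, the following hold.

(I) $\mathbb P(1+T\ge S^{-C}/\xi)\ge1-\delta$.

(II) $\mathbb P(1+T>S^C/a)\le\mathbb P(\xi\le a)+C\delta$ for every $a>0$.

(III) $\mathbb P(1+T>S^k/\xi)\le C(1/k+\sqrt\delta)$ for every $k\ge1$.

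*Proof.* Part (I) is Lemma 3.1.

(II) First let $a$ lie in the range of Theorem 3.5. Since $\mathbb E R(0)^2\le S^3$, we have $R(0)^2\le S^4$ except with probability $1/S$. Suppose also that $\Gamma(t_*)\ge g$. Then $t_1\le t_*\le S^5/a$, $g\ge a/S^5$, and
$$R(t_1)^2\le S^4+2gt_*\le2S^4 .$$
Lemma 3.2 and the bound $\mu\le CN\log S$ give
$$1+T\le S^C/a,\qquad R(T)^2\le S^C. \tag{4}$$
This proves (II) in that range.

For larger $a$, the right side of (II) is at least one by Lemma 2.3. For smaller $a$, use the case $a=e^{-1.01\mu}$, in which (4) fails with probability at most $C\delta$.

(III) Put $U=\log(1+T)$, $V=-\log\xi$ and $b=C\log S$, with $C$ as in (I) and (II). For every real $x$, those two parts give
$$\mathbb P(V+b<x<U)\le\mathbb P(U>x)-\mathbb P(U>x,\ V>x+b)\le\mathbb P(|V-x|\le b)+C\delta .$$
We may assume $y:=k\log S\ge2b$. Integrating over $x\in[\mu-y\sqrt\beta,\ \mu+y\sqrt\beta+y]$ and using $\beta\ge1/d_y$, we obtain
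$$\frac y2\,\mathbb P\big(U>V+y,\ |V-\mu|\le y\sqrt\beta\big)\le2b+C\delta y\sqrt\beta .$$
By (1) and Chebyshev's inequality, $\mathbb P(|V-\mu|>y\sqrt\beta)\le C/k$. Finally, $\beta\le\min\{S,2\mu+C\}\le C/\delta$, so $\delta\sqrt\beta\le C\sqrt\delta$. $\square$

### 3.5 Some Examples

**Example 1.** Take Xavier initialization with all hidden widths equal to $n$. Then $S=\Theta(Nn)$, $\gamma^2=\Theta(1/n)$, and
$$\mu=N\lambda(n)+\tfrac12\log n+O(1),\qquad \operatorname{Var}\log\xi=\tfrac14N\psi'(n/2)+O(1). \tag{5}$$
In particular $\mu\ge\frac12\log(N+n)-C$. So $\delta\to0$ whenever the network grows, in any direction.

**Example 2.** For LeCun initialization, $\mu=\sum_j\lambda(d_j)+O(1)$, and $\delta\to0$ as $\beta\to\infty$. The order of the hidden layers does not affect $\mu$. A one-neuron layer contributes only $\lambda(1)\approx0.635$ to it.

## 4 Convergence Rates to Global Minimizers

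Suppose the network has one output or one input. With $t_1$ as in Lemma 3.2, a trajectory passes through three stages.

**Stage 1.** On $[0,t_1]$, the gain reaches a small positive level (Theorem 3.5).

**Stage 2.** On $[t_1,T]$, the gain grows to a constant (Lemma 3.2).

**Stage 3.** After $T$, the loss converges exponentially (Theorem 4.1).

### 4.1 Convergence Rates of Gradient Flow

Let $L_*=\min L$, and let $T_\zeta$ be the first time at which $L-L_*\le\zeta$.

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\min\{d_x,d_y\}=1$. With probability at least $1-C\delta$, the time $T$ is finite, $\theta(t)$ converges to a global minimizer, and
$$L(\theta(t))-L_*\le L(0)\exp\big(-S^{-C}(t-T)\big)\qquad(t\ge T).$$
In particular, $T\le T_\zeta\le T+S^C\log(L(0)/\zeta)$ for all $0<\zeta\le\Gamma_*$.

*Proof.* We work on the event where (4) holds with $a=e^{-1.01\mu}$. Every $d_y\times d_x$ matrix is realized by the network, so
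$$D:=L-L_*=\tfrac12\|E\Sigma^{-1/2}\|_F^2 .$$
For $t\ge T$ we have $\langle Z,W\rangle\ge\Gamma_*$. Hence $v:=\|W\|_F\|E\|_F\ge c\sqrt D$.

Since $W$ and $E$ are both rows or both columns, one of $\|W^\top E\|_F$ and $\|EW^\top\|_F$ equals $v$. While $D>0$, Proposition 2.2 gives
$$-\dot D\ge\frac{v^2}{R^2},\qquad \frac d{dt}\log R^2\le\frac{2v}{R^2}\le-\frac{2\dot D}v\le-\frac{C\dot D}{\sqrt D}.$$
As $D(T)\le L(0)$, integration shows $R^2\le CR(T)^2\le S^C$ for all later times. Therefore $-\dot D\ge S^{-C}D$.

The speed satisfies $\|\dot\theta\|=-\dot D/\|\nabla L\|\le-S^C\dot D/\sqrt D$. It is integrable, so $\theta(t)$ converges. Finally, $L(0)-L_*\ge s_0^2/(2\|\Sigma\|)\ge8\Gamma_*$, which gives $T_\zeta\ge T$. $\square$

**Corollary 4.2.** Fix data satisfying Assumption 2.1. Take Xavier initialization with hidden width $n$, and let $N+n\to\infty$.

(a) If $N/n=O(\log N)$, then $T\le(Nn)^{O(1)}$ with probability tending to one.

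(b) If $N/(n\log N)\to\infty$, then $\log T/(N\lambda(n))\to1$ in probability.

(c) If $N/(n\log^2N)\to\infty$, then
$$\frac{\log T-N\lambda(n)}{\sqrt{N\psi'(n/2)/4}}\ \Longrightarrow\ \mathcal N(0,1).$$

Thus $T$ is polynomially bounded with probability tending to one if and only if $n=\Omega(N/\log N)$. If $\min\{d_x,d_y\}=1$, all these statements also hold for $T_\zeta$, for each fixed $\zeta\in(0,\Gamma_*]$.

*Proof.* Part (a) follows from (5) and Theorem 3.6(II) with $a=e^{-1.01\mu}$.

In (b) and (c) we have $\log S=O(\log N)$. By parts (I) and (III) of that theorem, $(\log(1+T)+\log\xi)/\log N$ is bounded in probability. Then (b) follows from (5) and Chebyshev's inequality.

For (c), the random part of $\log\xi$ is a sum of $N-1$ independent copies of $\log\chi_n$ and one copy of $\log\chi_{d_y}$. The variance of $\log\chi_n$ is $\Theta(1/n)$, and its fourth cumulant is $\psi'''(n/2)/16=O(n^{-3})$. Lyapunov's central limit theorem applies.

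The equivalence follows from (a), and from (b) along subsequences. Theorem 4.1 transfers the conclusions to $T_\zeta$. $\square$

### 4.2 Convergence Rates of Gradient Descent

For gradient descent we must also bound the curvature along the whole trajectory. We do so for one-dimensional data, where $L=\frac12(f-z)^2$ with $f=W_N\cdots W_1\in\mathbb R$. Constants in this subsection are absolute.

**Theorem 4.3.** There are constants $n_0$ and $C_1$ with the following property. Let $d_x=d_y=1$ and $0<z\le1$. Let all hidden widths equal $n\in[n_0,N^2]$, and let all $\sigma_j^2=1/n$. Put
$$w=N/n+\log N,\qquad \eta=e^{-C_1w}.$$
With probability at least $1-e^{-w}$, the iterates $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$ satisfy $L(\theta_k)\le L(\theta_0)e^{-\eta^2k}$ for all $k$.

We need one more estimate at initialization, proved in Appendix B. Put $H=w^2n/N\ge w$ and
$$\mathcal B_1(K)=\Big\{\max_{i\le j}\|W_{j:i}\|\ge e^{Kw}\Big\},\qquad \mathcal B_2(K)=\{\|\nabla f\|\le e^{-Kw}\},$$
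$$\mathcal B_3(K)=\Big\{\|\nabla f\|^2\le\frac{N^2f^2}{Kw}\Big\}.$$

**Lemma 4.4.** If $C\le K\le N/w$, each of these three sets has probability at most $e^{-cK^2H}$.

*Proof of Theorem 4.3.* Take a large constant $K$, and then $n_0$ so large that $Kw\le N$. Set
$$K'=K^{3/4},\qquad g=e^{-2K'w},\qquad M=e^{5Kw},\qquad \eta=M^{-10},$$
$$\mathcal B=\mathcal B_1(K)\cup\mathcal B_3(K)\cup\big(\mathcal B_2(K')\cap\{f\le g\}\big).$$
Outside $\mathcal B$ we have $\|\nabla f\|\ge g\ge M^{-1/3}$. Below, $c$ and $C$ do not depend on $K$.

**Step 1: one iteration.** Let $\theta\notin\mathcal B_1(K)$. Expanding products as in Lemma 3.1 shows that all partial products have norm at most $e^{Kw+1}$ within distance $1/M$ of $\theta$. There $|f-z|$, the first two derivatives of $f$ and $L$, and the number of parameters are all bounded by $M$.

The map $G(\theta)=\theta-\eta\nabla L(\theta)$ is injective outside $\mathcal B_1(K)$. Indeed, two such points with the same image lie within distance $2\eta M\le1/M$, and $\eta\nabla L$ is a contraction on the segment between them.

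Write $f_k=f(\theta_k)$ and $r_k=z-f_k$. If $\theta_k$ is within $M^{-2}$ of a point outside $\mathcal B_1(K)$, Taylor's formula gives
$$r_{k+1}=(1-\alpha_k)r_k,\qquad \tfrac12\eta\|\nabla f(\theta_k)\|^2\le\alpha_k\le\tfrac32\eta\|\nabla f(\theta_k)\|^2\le\tfrac12 . \tag{6}$$
In particular $f_k$ moves monotonically toward $z$, and $|f_{k+1}-f_k|\le g$.

Let $k_0$ be the first index with $\theta_{k_0}\in\mathcal B$ or $|r_{k_0}|\le M^{-4}$. By (6) and $\|\nabla f\|\ge g$, we have $k_0\le M^{11}$.

**Step 2: compression of the measure.** On $\{k_0=k\}$ we have $\phi(\theta_k)\det DG^k(\theta_0)=\phi(\theta_0)e^{-\mathcal E}$, where
$$\mathcal E=\frac n2\big(\|\theta_k\|^2-\|\theta_0\|^2\big)-\sum_{i<k}\log\det\big(I-\eta\nabla^2L(\theta_i)\big).$$
We use $\langle\theta,\nabla f\rangle=Nf$, $\Delta L=\|\nabla f\|^2$, and $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. The terms of order $\eta^2$ sum to at most $2M^{11}\eta^2M^3\le1$. Therefore
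$$\mathcal E\le1+\sum_{i<k}\eta\|\nabla f(\theta_i)\|^2+nN\sum_{i<k}\eta r_if_i .$$

By (6), the first sum is at most $2\log(2M^5)\le CKH$. A term of the second sum is positive only if $0<f_i<z$. In that case
$$\eta r_if_i\le\frac{2f_i(f_{i+1}-f_i)}{\|\nabla f(\theta_i)\|^2}.$$

If $0<f_i\le g$, then $\|\nabla f\|^2\ge g$. These terms sum to at most $4g\le1/(nN)$.

If $f_i>g$, then $\theta_i\notin\mathcal B_3(K)$ and $f_{i+1}\le2f_i$. These terms sum to at most
$$\frac{4Kw}{N^2}\sum_i\log\frac{f_{i+1}}{f_i}\le\frac{4Kw}{N^2}\log\frac1g=\frac{8KK'H}{nN}.$$

Hence $\mathcal E\le CKK'H$ always. If $f_k\le g$, there are no positive terms with $f_i>g$, and $\mathcal E\le CKH$.

**Step 3: the iterates avoid $\mathcal B$.** The map $G^k$ is injective on $\{k_0=k\}$. A change of variables, a union bound over $k\le M^{11}$, and Lemma 4.4 give
$$\mathbb P(\theta_{k_0}\in\mathcal B)\le e^{CKH}\Big(2e^{(CK^{7/4}-cK^2)H}+e^{(CK-cK^{3/2})H}\Big)\le e^{-H}$$
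for large $K$.

**Step 4: local convergence.** Suppose $\theta_{k_0}\notin\mathcal B$, so that $|r_{k_0}|\le M^{-4}$. On the ball of radius $M^{-2}$ around $\theta_{k_0}$ we have $\|\nabla f\|\ge g/2$. By (6), a step taken from this ball has length at most $4(|r_k|-|r_{k+1}|)/g$. These lengths sum to at most $4M^{-4}/g<M^{-2}$, so the iterates never leave the ball.

Thus $\alpha_k\ge\eta g^2/8\ge\eta^2$ for every $k\ge0$. The theorem follows with $C_1=50K$. $\square$

**Remark 4.5.** If $n=\Omega(N/\log N)$ in Theorem 4.3, then $1/\eta$ and the iteration count are polynomial in $N$. The normalization of Du and Hu [8] corresponds to $z=n^{-1/2}$, so for such data their width $N\log N$ is not necessary for polynomial time. Conversely, fix $z$ and let $n=o(N/\log N)$. Lemmas 3.1 and 2.3 then rule out a polynomial iteration count for every polynomially bounded step-size schedule.

## 5 Conclusion

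From Gaussian initialization, the first plateau of a deep linear network lasts for the reciprocal of its initial output, up to polynomial factors. For networks with one output this determines the whole training time and places the threshold for polynomial-time training at width $N/\log N$.

Three questions remain open.

1. With several inputs and outputs, later plateaus can occur. The modes already learned then contract volume quickly, and Step 2 of Theorem 3.5 no longer applies.
2. Our upper bound for gradient descent needs one-dimensional data and does not identify the constant in the exponent.
3. Our results for the flow need $\mu\to\infty$. This is automatic for growing Xavier networks of equal hidden width, but it excludes LeCun initialization with bounded $N/n$.

## Appendix A. Auxiliary Results

If $q$ is uniform on the unit sphere of $\mathbb R^d$ and $e$ is a unit vector, then
$$\mathbb P(|\langle q,e\rangle|\le x)\le\sqrt d\,x. \tag{A.1}$$
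We also use the classical inequalities, valid for $x>0$,
$$\frac1{2x}<\log x-\psi(x)<\frac1x,\qquad \frac1x<\psi'(x)<\frac1x+\frac1{x^2}.$$
They give $\frac1{2n}<\lambda(n)<\frac1n$ and $\frac14\psi'(n/2)<\frac3{2n}$. Together with $S^{-N/2}\le\gamma\le C$, this proves (1).

Let $\Lambda_n(p)=\log\mathbb E(\chi_n/\sqrt n)^p$. The formula for chi moments gives
$$\Lambda_n(0)=\Lambda_n(2)=0,\qquad \Lambda_n'(0)=-\lambda(n),\qquad \Lambda_n''(p)=\tfrac14\psi'\big(\tfrac{n+p}2\big).$$
The second derivative is at most $5/n$ for $p\ge-n/2$, and at least $1/(6n)$ on $[0,2]$. Hence
$$\Lambda_n(p)\le-\lambda(n)p+\frac{3p^2}n\quad(p\ge-n/2),\qquad \Lambda_n(p)\le-\frac{p(2-p)}{12n}\quad(0\le p\le2). \tag{A.2}$$

Finally, let $n\ge2$, and let $\Xi$ be a sum of at most $N$ independent copies of $\log(\chi_{n'}/\sqrt n)$, where $n'\in\{n-1,n\}$. By (A.2), $\log\mathbb Ee^{p\Xi}\le C(N/n)(|p|+p^2)$ for $|p|\le n/4$. Chernoff's bound with $p=\pm cxn/N$ gives, with absolute constants,
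$$\mathbb P(|\Xi|\ge x)\le2e^{-cx^2n/N}\qquad(CN/n\le x\le N). \tag{A.3}$$

## Appendix B. Missing Proofs

### B.1 Proof of Proposition 2.2

We have $\dot W_j=B_j^\top EA_j^\top$. Therefore
$$\langle\dot W_j,W_j\rangle=m,\qquad W_1^\top\dot W_1=W^\top E,\qquad \dot W_NW_N^\top=EW^\top .$$
The first identity gives the well-known norm balance [3, 9] in property 1. Since $m\le\Gamma\le L(0)$, it also excludes blow-up. The three identities and the Cauchy–Schwarz inequality give property 2.

As a function of $W_j$, the loss is $\frac12\|B_jW_jA_jX-Y\|_F^2$. Its second derivative in the $(p,q)$ entry is $\|B_je_p\|^2\|e_q^\top A_jX\|^2$. Summing gives property 3.

Liouville's formula gives $\frac d{dt}\log\det D\Phi_t=-\Delta L$, and property 1 gives $\frac d{dt}\log\phi(\theta(t))=-Jm$. This proves property 4. $\square$

### B.2 Proof of Lemma 2.3

For $|p|\le\frac12$, (A.2) and (1) give
$$\mathbb Ee^{p(\log\xi+\mu)}\le e^{3p^2\beta}\le Ce^{6p^2\mu}.$$
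Chernoff's bound with $p=\pm1/2400$ proves the first claim.

For the second, use (A.2), $\gamma\le C$ and $\mu\le\log(1/\gamma)+\beta$:
$$\mathbb E\,\xi^{1.02}\le\gamma^{1.02}e^{-\beta/13}\le C(\gamma e^{-\beta})^{1/13}\le Ce^{-\mu/13}.\qquad\square$$

### B.3 Proof of Lemma 3.3

Choose unit vectors $p_j$ and $q_j$ independently and uniformly in the top eigenspaces of $B_jB_j^\top$ and $A_j^\top A_j$. Put
$$\kappa_j=\sigma_j\|A_j\|\|B_j\|,\qquad \omega_j=|p_j^\top Zq_j| .$$
The two Gram matrices are independent, and their laws are invariant under orthogonal conjugation. So $p_j$, $q_j$ and $\kappa_j$ are independent, and the two vectors are uniform on their spheres. Since $Z$ has full rank, (A.1) gives $\mathbb P(\omega_j\le x)\le Cx$. For every $d_y\times d_x$ matrix $V$,
$$\sigma_j\|B_j^\top VA_j^\top\|_F\ge\kappa_j|p_j^\top Vq_j| . \tag{B.1}$$

Call layer $j$ good if $\omega_j\ge\delta$ and $\kappa_j^2\ge\delta\|W\|_F^2$. We have
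$$\mathbb E\big[\|W\|_F^2\mid A_j,B_j\big]=\sigma_j^2\|A_j\|_F^2\|B_j\|_F^2\le C\kappa_j^2,$$
so each layer is good with probability at least $1-C\delta$. By Markov's inequality, $\sum_{j\text{ good}}\sigma_j^{-2}\ge J/2$ with probability at least $1-C\delta$.

By (2), we may also assume $\|W\|_F\le1$ and $\|W\Sigma\|\le\delta/2$. For a good layer, (B.1) with $V=E$ then gives
$$\|\nabla_{W_j}L\|_F^2\ge\sigma_j^{-2}\kappa_j^2\delta^2/4\ge\sigma_j^{-2}\delta^3\|W\|_F^2/4 .$$
Summing over the good layers proves the lemma. $\square$

### B.4 Proof of Lemma 3.4

We keep the notation of B.3. Property 3 of Proposition 2.2 gives $\Delta L\le C\sum_j\sigma_j^{-2}\kappa_j^2$.

Fix $j$ and condition on the other layers. Let $\mathcal V$ be the orthogonal complement of the kernel of $V\mapsto B_jVA_j$. Almost surely its dimension $k$ lies in $[1,d_xd_y]$. The projection of $W_j$ onto $\mathcal V$ is $\sigma_jrU$, where $r\sim\chi_k$ and $U$ is an independent uniform unit vector of $\mathcal V$. Given $U$,
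$$\Gamma=\alpha r-\alpha'r^2,\qquad \alpha=\sigma_j\langle B_j^\top ZA_j^\top,U\rangle,\qquad \alpha'>0 .$$

If $|\Gamma|\le h$, then $r$ lies within $2h/|\alpha|$ of one of the roots $0$ and $\alpha/\alpha'$. The density of $\chi_k$ is at most one. So the conditional probability of $|\Gamma|\le h$ is at most
$$\min\{1,8h/|\alpha|\}\le(8h/|\alpha|)^{0.98}.$$

The matrix $B_j^\top ZA_j^\top$ belongs to $\mathcal V$. By (B.1), $|\alpha|\ge\kappa_j\omega_j|U_1|$, where $U_1$ is the coordinate of $U$ in the direction of that matrix. By (A.1) and the bound $\mathbb P(\omega_j\le x)\le Cx$, both $\mathbb E|U_1|^{-0.98}$ and $\mathbb E\,\omega_j^{-0.98}$ are at most $C$. Since $\omega_j$ and $\kappa_j$ are independent,
$$\mathbb E[\kappa_j^2;\,|\Gamma|\le h]\le Ch^{0.98}\,\mathbb E\,\kappa_j^{1.02}.$$

Given the other layers and $p_j,q_j$, the variable $p_j^\top Wq_j$ is $\mathcal N(0,\kappa_j^2)$. Hence
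$$\mathbb E\,\kappa_j^{1.02}\le C\,\mathbb E\|W\|_F^{1.02}\le C\,\mathbb E\,\xi^{1.02}.$$
Summing over $j$ and applying Lemma 2.3 finishes the proof. $\square$

### B.5 Proof of Lemma 4.4

Put $a_j=W_{j:1}$ and $b_j=W_{N:j+1}^\top$, which are vectors in $\mathbb R^{d_j}$. Then
$$f=\langle a_j,b_j\rangle,\qquad \|\nabla f\|^2=\sum_{j=1}^N\|a_{j-1}\|^2\|b_j\|^2 .$$

**The set $\mathcal B_1$.** On this set, some column of some partial product has norm at least $e^{Kw}/\sqrt n\ge e^{Kw/2}$. There are at most $N^2n\le e^{4w}$ such columns. The logarithm of each column norm is stochastically dominated by a sum $\Xi$ as in (A.3). A union bound gives the claim.

**The set $\mathcal B_2$.** We have $\|\nabla f\|\ge\|a_{N-1}\|$, and (A.3) applies to $\log\|a_{N-1}\|$.

**The set $\mathcal B_3$.** For $2\le j\le N$, let $P_j$ be the projection onto $a_{j-1}^\perp$. Splitting $b_{j-1}=W_j^\top b_j$ along $a_{j-1}$ gives
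$$\frac{\|b_{j-1}\|^2}{\|b_j\|^2}=x_j+y_j,\qquad x_j=\frac{f^2}{\|a_{j-1}\|^2\|b_j\|^2},\qquad y_j=\frac{\|P_jW_j^\top b_j\|^2}{\|b_j\|^2}.$$

Given $a_1,\dots,a_N$, the matrices $W_jP_j$ are independent and keep their centered Gaussian laws. The vector $b_j$ is determined by $a_1,\dots,a_N$ and the matrices $W_iP_i$ with $i>j$. Revealing these matrices from $j=N$ down to $j=2$ shows that the variables $ny_j$ are independent $\chi^2_{n-1}$. Telescoping gives
$$\sum_{j=2}^N\log\Big(1+\frac{x_j}{y_j}\Big)=2\log\|b_1\|-\sum_{j=2}^N\log y_j=2\Xi_1-2\Xi_2, \tag{B.2}$$
where each of $\Xi_1$ and $\Xi_2$ satisfies (A.3).

By the chi-square tail bound, $\sum_jy_j\le2N$ except with probability $e^{-cnN}\le e^{-cK^2H}$. In that case at most $N/4$ indices have $y_j>8$.

On $\mathcal B_3(K)$ we have $\sum_j1/x_j\le N^2/(Kw)$. So at most $N/4$ indices have $x_j<Kw/(4N)$.

At least $N/4$ indices therefore satisfy $x_j/y_j\ge Kw/(32N)$, and the left side of (B.2) is at least $Kw/256$. One of $|\Xi_1|$ and $|\Xi_2|$ must then be at least $Kw/1024$. For large $K$, (A.3) bounds the probability of this by $4e^{-cK^2H}$. Decreasing $c$ completes the proof. $\square$
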